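# Misère universes whose monoid is a group of rationals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universe is a set of partizan games closed under sum, conjugation and taking options. Renault proved that the sum of two universes with misère quotient $\mathcal Q_{\mathbb Z}$ again has quotient $\mathcal Q_{\mathbb Z}$. We determine all quotients of universes whose monoid is $\mathbb Z$, or any other non-zero subgroup of $\mathbb Q$. They have no $\mathcal P$-position, their monoid is $\mathbb Z$ or $\mathbb Z[1/2]$, and they correspond bijectively to explicit sequences of dyadic rationals. We then extend Renault's theorem to each of these quotients, and show that it fails for a dead-ending quotient without $\mathcal P$-positions on $\mathbb Z\times\mathbb Z/2\mathbb Z$.

## 1 Introduction

Under the misère convention, a player who cannot move wins. Very few games are equivalent in general misère play, so one usually compares games only inside a fixed universe. The equivalence classes form a monoid, and this monoid together with the outcome of each class is the misère quotient of Plambeck and Siegel [9].

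In the simplest infinite quotient of a universe, $\mathcal Q_{\mathbb Z}$, each game has an integer value, values add, and the sign of the value gives the outcome. Milley and Renault [6] found this quotient for the dead ends and for the normal-play numbers. Renault [10] characterised the universes that have it and deduced that they are closed under sum. He remarked that his proof seemed hard to carry over to other quotients, and recorded a finite counterexample due to Plambeck.

Suppose we keep the monoid $\mathbb Z$ but assume nothing about the outcomes. Which quotients can occur, and does the sum theorem survive? We answer both questions, for all non-zero subgroups of $\mathbb Q$.

There are infinitely many quotients on $\mathbb Z$, and they are rigidly organised. None has a $\mathcal P$-position. The $\mathcal R$-classes form a translate of a numerical semigroup, which is obtained from $\mathbb N$ by repeatedly adjoining half of an element and then rescaling (Theorem 14). For example, the rule "Left wins at $-m$ and below, Right wins at $m$ and above, and the first player wins in between" defines a quotient exactly when $m$ is a power of two. The sum theorem holds for every quotient in the classification (Theorem 16), but not for every dead-ending quotient that is a group (Proposition 17).

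The closest work since [10] concerns games with no follower of outcome $\mathcal P$. Milley and Renault [7] showed that these are, up to equivalence, the invertible dead-ending games. Davies, Miller and Milley [2] proved that such games are closed under addition and invertible in the larger blocking universe, and Huntemann, Maciosowski and Milley [3] gave them a comparison test and canonical forms. We assume nothing about ends or $\mathcal P$-positions.

In other directions, Allen [1] studied the sets of games that share the two-element quotient of $*$, and Rubinstein-Salzedo and Zhou [11] found the possible orders of finite partizan quotients. Liang [5] studied partizan octal games whose outcome is the sign of an additive weight. To our knowledge, no classification of the quotients on $\mathbb Z$ has been given before.

### 1.1 Preliminaries

All games are finite, and we use the standard notation of [12]. The conjugate of $G$ is $\overline G$. A *follower* of $G$ is a game reachable from $G$ by any sequence of moves, and it is *proper* if the sequence is non-empty. A *Right end* is a game with no Right option, and similarly for Left. A game is *dead-ending* if, in each of its followers, a player with no move can never get one again.

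Outcomes $\mathcal L,\mathcal N,\mathcal P,\mathcal R$ are always misère outcomes. We write $*=\{0\mid0\}$ and $1=\{0\mid\cdot\}$, and $j\cdot G$ for the sum of $j$ copies of $G$. An integer $n$ also denotes the game $n\cdot1$ if $n\geqslant0$, and $|n|\cdot\overline1$ if $n<0$. Its outcome is $\mathcal R$, $\mathcal N$ or $\mathcal L$ according as $n$ is positive, zero or negative.

As in [10], a *universe* is a non-empty set of games closed under sum, conjugation and taking options. We do not require the further closure property used in [2, 3]. Two games $G,H$ of a universe $\mathcal U$ are *equivalent* if $G+X$ and $H+X$ have the same outcome for all $X\in\mathcal U$. The classes form a monoid $\mathcal M_{\mathcal U}$. The *quotient* of $\mathcal U$ is $(\mathcal M_{\mathcal U},\mathcal P_{\mathcal U},\mathcal L_{\mathcal U},\mathcal R_{\mathcal U})$, where the last three entries are the sets of classes with the indicated outcome. Quotients are considered up to isomorphisms that preserve outcomes. The sum $\mathcal U_1+\mathcal U_2$ of two universes is the universe of all $G_1+G_2$ with $G_i\in\mathcal U_i$.

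**Definition 1.** A universe is *rational* if its monoid is isomorphic to a non-zero subgroup of $\mathbb Q$.

**Definition 2.** Let $A$ be an abelian group containing $\mathbb Z$, with $A/\mathbb Z$ a torsion group. A *cone* of $A$ is a submonoid $\Gamma$ with $1\in\Gamma$ and $\Gamma\cap-\Gamma=\{0\}$. We write $x\preceq y$ when $y-x\in\Gamma$, call the elements of $A\setminus\Gamma$ *gaps*, and set
$$\mathcal Q(A,\Gamma)=(A,\ \emptyset,\ -1-\Gamma,\ 1+\Gamma).$$

A cone satisfies $\Gamma\cap\mathbb Z=\mathbb N=\{0,1,\dots\}$. If $x\preceq y$ and $y$ is a gap, then $x$ is a gap. Renault's quotient is $\mathcal Q_{\mathbb Z}=\mathcal Q(\mathbb Z,\mathbb N)$.

In Section 2, we show that every rational universe has a quotient of the form $\mathcal Q(A,\Gamma)$. In Section 3, we find exactly which pairs $(A,\Gamma)$ occur. Section 4 deals with sums of universes.

## 2 Outcomes in rational universes

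In this section, $\mathcal U$ is a rational universe and $f:\mathcal U\to A\subseteq\mathbb Q$ is its quotient map. Thus $f$ is additive and surjective, and $f(G)$ determines the outcome of $G$. We start by locating the integers.

**Lemma 3.** *We have $f(\overline G)=-f(G)$ for all $G\in\mathcal U$. Moreover $1\in\mathcal U$ and $f(1)\neq0$.*

*Proof.* Conjugation induces an automorphism of $A$ whose square is the identity. It is multiplication by a rational, hence by $1$ or $-1$. Also, $\mathcal U$ contains a game of birthday one, namely $1$, $\overline1$ or $*$.

Suppose the automorphism is the identity. Then all outcomes are $\mathcal N$ or $\mathcal P$, so $*\in\mathcal U$. We show by induction that $X+*+*$ has the outcome of $X$ for all $X\in\mathcal U$. This is clear for $X=0$. If $X\ne0$ has outcome $\mathcal N$, some player has a move to a $\mathcal P$-position, and the same move wins $X+*+*$. If $X$ has outcome $\mathcal P$, then $X+*$ has outcome $\mathcal N$, and by induction so do all other options of $X+*+*$. Hence $2f(*)=0$, so $f(*)=0$. This is impossible, since $*$ and $0$ have different outcomes.

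Therefore $f(\overline G)=-f(G)$. Since $*$ is its own conjugate and cannot be mapped to $0$, it is not in $\mathcal U$. So $1\in\mathcal U$, and $f(1)\neq0$ because $1$ has outcome $\mathcal R$. ∎

We rescale so that $f(1)=1$. Following [10], we call $f$ the *witness function*, and we call $f(G)$ the *value* of $G$. For integers $p$ and $q\geqslant1$,
$$f(G)=p/q\iff kq\cdot G+(-kp)\text{ has outcome }\mathcal N\text{ for all }k\geqslant1.\tag{1}$$
Indeed, if $f(G)\neq p/q$, one of these games has a non-zero integer value. In particular, a game has the same value in all rational universes that contain it.

The next lemma is implicit in the proof of [2, Lemma 3.3]; see also [7].

**Lemma 4.** *Let $H$ be a game with no follower of outcome $\mathcal P$. If Right wins $H+\overline1$ playing first (resp. second), then he wins $H$ playing first (resp. second).*

*Proof.* We use induction on $H$. Playing first, Right has a move, so he has a winning one. If it is to $H^R+\overline1$, the move to $H^R$ wins $H$ by induction. If it is to $H$, then $H$ has outcome $\mathcal R$, since $\mathcal P$ is excluded.

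If Right wins $H+\overline1$ playing second, then $H$ has a Left option and Right wins each $H^L+\overline1$ playing first. By induction he wins each $H^L$ playing first. ∎

We can now rule out $\mathcal P$-positions.

**Theorem 5.** *No game in a rational universe has outcome $\mathcal P$.*

*Proof.* Let $G\in\mathcal U$ be a $\mathcal P$-position of minimal birthday. Its value is not $0$, so up to conjugation $f(G)=-p/q$ with $p,q$ positive integers. The game $X=(q+1)\cdot G+(p-1)$ has the same value as $G+\overline1$, which Right wins playing first by moving to $G$. So he wins $X$ playing first.

As $G$ is not a Right end, he has a winning move in $X$, necessarily to some $G^R+q\cdot G+(p-1)$. This game has the same value as $G^R+\overline1$, so Right wins $G^R+\overline1$ playing second. By minimality, Lemma 4 applies to $G^R$, and Right wins $G^R$ playing second. Hence he wins $G$ playing first, a contradiction. ∎

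Let $\Gamma$ be the set of $x\in A$ such that the games of value $x+1$ have outcome $\mathcal R$. By conjugation, the games of outcome $\mathcal L$ are those with value in $-1-\Gamma$. By Theorem 5, Right wins playing first exactly on the values in
$$\Omega=A\setminus(-1-\Gamma).$$
We will use three simple facts.

- $1+\Gamma\subseteq\Gamma$, by Lemma 4.
- $\Gamma\subseteq\Omega$, because Right can move from $G+\overline1$ to $G$.
- For $x\in A$ and all large integers $n$, we have $x+n\in\Gamma$ and $x-n\notin\Omega$. Indeed, if $n$ exceeds the birthday of $G$, then Right runs out of moves first in $G+n$, and Left does in $G+(-n)$.

**Lemma 6.** *Let $G\in\mathcal U$ and $n\in\mathbb Z$ satisfy $f(G)+n\in\Omega$. Then $f(G)+n\in\Gamma$, or some Right option satisfies $f(G^R)+n\in1+\Gamma$.*

*Proof.* Let $k=|n|+1$. Right wins $G+(n+k)\cdot1+k\cdot\overline1$ playing first and has a move there, so he has a winning move. A move in a copy of $\overline1$ gives the first alternative, and a move in $G$ gives the second. ∎

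The two statements in the next proof are analogues of Milnor's inequalities for scoring games [8], and are close to the outcome-stability of [2, 7].

**Theorem 7.** *The set $\Gamma$ is a cone of $A$ with no negative element, and $\mathcal U$ has quotient $\mathcal Q(A,\Gamma)$.*

*Proof.* Let $G,H\in\mathcal U$ and $m,n\in\mathbb Z$, and put $x=f(G)+m$ and $y=f(H)+n$. We prove the following by induction on the sum of the birthdays of $G$ and $H$.

(i) If $x,y\in\Gamma$, then $x+y\in\Gamma$.

(ii) If $x\in\Gamma$ and $y\in\Omega$, then $x+y\in\Omega$.

For (i), suppose $x+y\notin\Gamma$. Then Left wins $X=G+H+(m+n+1)$ playing first. Since $G+(m+1)$ has outcome $\mathcal R$, each Left option satisfies $f(G^L)+m+1\in\Omega$. By (ii) for the pair $(H,G^L)$, all her moves in $G$ lose in $X$. The same holds for her moves in $H$.

If $m+n<0$, she has no other move, so $X$ is a Left end. One of $m,n$ is negative, say $m$, and then $G+(m+1)$ is a Left end of outcome $\mathcal R$, which is absurd. Hence $m+n\geqslant0$, and her winning move is to $Y=G+H+(m+n)$. So $Y$ has outcome $\mathcal L$, and $G$ and $H$ are not both Right ends.

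By symmetry, assume $m\geqslant0$. If $G$ is a Right end, then $f(G)\in\Gamma$ by Lemma 6, and $y+m\in\Gamma$. In that case we replace $(m,n)$ by $(0,m+n)$ and exchange the roles of $G$ and $H$, which does not change $Y$. We may thus assume that $m\geqslant0$ and that $G$ is not a Right end.

As $x\in\Gamma\subseteq\Omega$, Right has a winning move in $G+m$, so $f(G^R)+m-1\in\Gamma$ for some $G^R$. By (i) for $(G^R,H)$, the option $G^R+H+(m+n)$ of $Y$ has outcome $\mathcal R$. This contradicts the outcome of $Y$.

For (ii), apply Lemma 6 to $H$ and $n$. If $y\in\Gamma$, then $x+y\in\Gamma\subseteq\Omega$ by (i). Otherwise $f(H^R)+n-1\in\Gamma$ for some $H^R$. By (i) for $(G,H^R)$, Right wins $G+H+(m+n)$ by moving to $G+H^R+(m+n)$.

So $\Gamma$ is closed under addition. Since $\Gamma\cap\mathbb Z=\mathbb N$ and every negative rational has a multiple that is a negative integer, $\Gamma$ has no negative element. ∎

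## 3 The quotients $\mathcal Q_\gamma$

We first describe the cones that will appear. We allow torsion in the definition, because Section 4 needs it.

**Definition 8.** Let $\gamma=(\gamma_1,\gamma_2,\dots)$ be a finite or infinite sequence, possibly empty, in an abelian group containing $\mathbb Z$. Let $A_k$ be the subgroup and $\Gamma_k$ the submonoid generated by $1,\gamma_1,\dots,\gamma_k$. We call $\gamma$ a *halving sequence* if, for every term $\gamma_k$,
$$\gamma_k\notin A_{k-1}\quad\text{and}\quad 2\gamma_k\in\Gamma_{k-1}\setminus\{0\}.$$
We then set $A_\gamma=\bigcup A_k$, $\Gamma_\gamma=\bigcup\Gamma_k$ and $\mathcal Q_\gamma=\mathcal Q(A_\gamma,\Gamma_\gamma)$. We also set $F_k=\gamma_1+\dots+\gamma_k-1$.

The group $A_\gamma/\mathbb Z$ is torsion, so the identity of $\mathbb Z$ extends to a homomorphism $\mu:A_\gamma\to\mathbb Q$. By induction $\mu(\gamma_k)>0$, so $\Gamma_\gamma$ is a cone. The empty sequence gives $\mathcal Q_{\mathbb Z}$.

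For a halving sequence in $\mathbb Q$, the term $\gamma_k$ has denominator exactly $2^k$, and $A_k=2^{-k}\mathbb Z$. The numerical semigroups $2^k\Gamma_k$ are then telescopic in the sense of [4]. The next lemma is the familiar symmetry of such semigroups.

**Lemma 9.** *For a halving sequence, $\Gamma_k$ is the disjoint union of $\Gamma_{k-1}$ and $\gamma_k+\Gamma_{k-1}$, and $\Gamma_\gamma\cap A_k=\Gamma_k$. An element $y\in A_k$ is a gap if and only if $y\preceq F_k$.*

*Proof.* The definition gives $A_k=A_{k-1}\sqcup(\gamma_k+A_{k-1})$ and $\Gamma_k=\Gamma_{k-1}\sqcup(\gamma_k+\Gamma_{k-1})$. So each $y\in A_k$ is uniquely of the form $n+\sum_{i\in I}\gamma_i$, with $n\in\mathbb Z$ and $I\subseteq\{1,\dots,k\}$, and $y\in\Gamma_k$ exactly when $n\geqslant0$. This condition does not depend on $k$. Passing to $F_k-y$ replaces $n$ by $-1-n$ and $I$ by its complement. ∎

As Renault did for $\mathcal Q_{\mathbb Z}$ in [10, Section 3], we now express the property of having a given quotient through the options of the games.

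Let $\Gamma$ be a cone of $A$. Let $S$ be a non-empty set of games closed under conjugation and taking options, and let $f:S\to A$ satisfy $f(\overline G)=-f(G)$. The *size* of a Right move from $G$ to $G^R$ is $f(G^R)-f(G)-2$. The size of a Left move is $f(G)-f(G^L)-2$, so conjugation preserves sizes. We consider three conditions.

**(a)** The size of every move of every game in $S$ is a gap.

**(b)** Let $G_1,\dots,G_j\in S$, with repetitions allowed and not all of integer value. If $g$ is a gap with $g+\sum f(G_i)\in\mathbb Z$, then some $G_i$ has a Right move of size $\succeq g$.

**(c)** If $f(G)$ is a negative integer, then $G$ has a Right move of size $\succeq-1$. If $f(G)\in\mathbb N$, then $G$ is a Right end or has a Right option with value in $1+\Gamma$.

We show first that these conditions are sufficient.

**Lemma 10.** *If $f(S)$ generates $A$ and (a), (b), (c) hold, then the sums of games of $S$ form a universe with quotient $\mathcal Q(A,\Gamma)$.*

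*Proof.* These sums clearly form a universe. Let $X=G_1+\dots+G_j$ have total $z=\sum f(G_i)$, and put $g=-1-z$. We show by induction on $X$ that Right wins $X$ playing first if and only if $g$ is a gap. By conjugation, Left then wins playing first if and only if $z-1$ is a gap.

A Right move of size $s$ leads to the total $z+s+2$. By induction, it wins if and only if $z+s+1\in\Gamma$, that is, $s\succeq g$.

Note that a Right end $G\in S$ has its value in $\mathbb N$. A non-integer value is excluded by (b), applied to the gap $-1$ and suitably many copies of $G$. A negative integer value is excluded by (c).

Suppose $g\in\Gamma$. Then $z\notin\mathbb N$, so $X$ is not a Right end. By (a), Right has no winning move, so he loses.

Suppose now that $g$ is a gap and $X$ is not a Right end. If some $f(G_i)$ is not an integer, (b) provides a winning move. Otherwise $g$ is a negative integer. If some $f(G_i)$ is negative, (c) provides a move of size $\succeq-1\succeq g$. If all $f(G_i)$ are in $\mathbb N$, (c) provides a move to a total in $1+\Gamma$. In all cases Right wins.

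The outcomes are therefore those of $\mathcal Q(A,\Gamma)$, and sums with the same total are equivalent. Every element of $A$ is a total. Two distinct totals can be named $z,z'$ so that $z'-z\notin\Gamma$, and then a sum of total $1-z$ distinguishes them. ∎

This allows us to realise each $\mathcal Q_\gamma$ with at most one option per player in each component.

**Proposition 11.** *For every halving sequence $\gamma$, there is a dead-ending universe $\mathcal U_\gamma$ with quotient $\mathcal Q_\gamma$.*

*Proof.* The *level* of $x\in A_\gamma$ is the least $k$ with $x\in A_k$. Put $t_k=F_k+2$, which has level $k$. If $x$ is an integer, let $G_x$ be that integer. If $x$ has level $k\geqslant1$, then $x\pm t_k$ have smaller level, and we set
$$G_x=\{G_{x-t_k}\mid G_{x+t_k}\}.$$

Clearly $\overline{G_x}=G_{-x}$. The game $G_x$ determines $x$. Indeed, the ends are the integers, and otherwise the options determine $x\pm t_k$ by induction. They thus determine $2t_k$, hence $k$ because $\mu(t_k)$ increases with $k$, and hence $x$.

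Let $S_\gamma=\{G_x:x\in A_\gamma\}$ and $f(G_x)=x$. All moves from a game of level $k$ have size $F_k$, where $F_0=-1$, so (a) holds. In (b), let $k\geqslant1$ be the largest level of the $G_i$. Then $g\in A_k$, so $g\preceq F_k$ by Lemma 9. Condition (c) is clear.

By Lemma 10, the sums of games of $S_\gamma$ form a universe $\mathcal U_\gamma$ with quotient $\mathcal Q_\gamma$. Its ends are integers, so it is dead-ending. ∎

For instance, $\gamma=(3/2)$ gives $G_{1/2}=\{\overline2\mid3\}$. Here the $\mathcal R$-classes are $1,2,\frac52,3,\dots$, while the class $\frac32$ has outcome $\mathcal N$. So the outcome need not be monotone in the value.

We turn to the converse. Condition (b) plays the role of number avoidance in normal play.

**Lemma 12.** *A rational universe, with its witness function and its cone, satisfies (a), (b) and (c).*

*Proof.* (a) Let a Right move from $G$ to $G^R$ have size $s$, and choose $X$ of value $-1-f(G)$. Then $G+X$ has outcome $\mathcal L$, so the value $s+1$ of $G^R+X$ is not in $1+\Gamma$. Left moves follow by conjugation.

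(b) We first show that a game $H$ of non-integer value has a Right move of size $\succeq-1$. Let $n$ be the least integer with $f(H)+n\in\Omega$. By minimality, $-f(H)-n\in\Gamma$. This element is non-zero, so $f(H)+n\notin\Gamma$. Lemma 6 gives an option with $f(H^R)+n-1\in\Gamma$. Adding the two elements of $\Gamma$, we get $f(H^R)-f(H)-1\in\Gamma$, as claimed.

Now let $G=G_1+\dots+G_j$, and choose $n\in\mathbb Z$ with $f(G)+n=-1-g$. This value is in $\Omega$. By Lemma 6, either $G$ has a Right move of size $\succeq g$, or $g\preceq-1$. In the second case, we apply the previous paragraph to a $G_i$ of non-integer value.

(c) If $f(G)=-n$ is a negative integer, then $G$ is not a Right end and $G+n$ has outcome $\mathcal N$. So $f(G^R)+n\in1+\Gamma$ for some $G^R$, and this move has size $\succeq-1$. If $f(G)\in\mathbb N$, Right wins $G$ playing first, which gives the second statement. ∎

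The main restriction on the values is that one move can at most double the denominator. The proof follows the idea behind Norton's theorem that no non-zero short game has odd order in normal play (see [12]): bypass reversible moves, then compare the best moves of the two players. Since we cannot replace a game by a simpler one inside $\mathcal U$, we do the bypassing within a sum.

**Lemma 13.** *Let $G$ be a game in a rational universe, and let $B=2^{-k}\mathbb Z$ with $k\geqslant0$. If all proper followers of $G$ have values in $B$, then $2f(G)\in B$.*

*Proof.* Let $x=f(G)$. Call a gap $s$ *good for $G$* if one of the following holds:

- $x+s$ is an integer;
- $x+s+2=f(K)$ for a proper follower $K$ of $G$ that has no Left move of size $\succeq s$.

In both cases $x+s\in B$.

*Claim.* Let $j\geqslant1$, let $X$ be a game of the universe, and let $g$ be a gap with $g+f(X)+jx\in\mathbb Z$. If $X$ has no Right move of size $\succeq g$, then some gap $s\succeq g$ is good for $G$.

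Consider the tuples $(H_1,\dots,H_j)$ of followers of $G$ such that each $d_i=x-f(H_i)$ lies in $\Gamma$ and $g'=g+\sum d_i$ is a gap. The tuple $(G,\dots,G)$ is one of them. Choose one whose sum of birthdays is minimal. Note that $g'+f(X)+\sum f(H_i)\in\mathbb Z$.

Suppose $X$ and all the $H_i$ have integer values. Then $s=g'-d_1$ satisfies $g\preceq s\preceq g'$, so it is a gap. It is good, because $x+s=g'+f(H_1)$ is an integer.

Otherwise, (b) gives a Right move of size $s'\succeq g'$ in $X$ or in some $H_i$. It is not in $X$, since $g'\succeq g$. Say it goes from $H_1$ to $K$, and put
$$s=s'-d_1=f(K)-x-2.$$
Then $g\preceq g'-d_1\preceq s\preceq s'$, so $s$ is a gap by (a).

Suppose $K$ had a Left move to some $K^L$ of size $s''\succeq s$. Then $d=x-f(K^L)=s''-s$ would lie in $\Gamma$. Moreover $g'-d_1+d\preceq s+d=s''$, so $g'-d_1+d$ would be a gap by (a). The tuple $(K^L,H_2,\dots,H_j)$ would then contradict minimality. Hence $s$ is good, which proves the claim.

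The claim applies equally to $\overline G$, whose value is $-x$. Fix $q\geqslant2$ with $qx\in\mathbb Z$. Taking $j=q$, $X=0$ and $g=-1$, we obtain a gap $s_0$ that is good for $G$.

Given a gap $s$ that is good for $G$, apply the claim to $\overline G$ with $j=q-1$ and $g=s$. We take $X=0$ if $x+s\in\mathbb Z$, and $X=\overline K$ otherwise. In both cases $s+f(X)-(q-1)x$ is an integer and $X$ has no Right move of size $\succeq s$. We obtain a gap $\succeq s$ that is good for $\overline G$. The same argument works with $G$ and $\overline G$ exchanged.

This gives gaps $s_0\preceq s_1\preceq s_2\preceq\cdots$ lying alternately in $-x+B$ and $x+B$. The sequence is non-decreasing for the usual order, by Theorem 7. It lies in finitely many cosets of $\mathbb Z$, and in each coset the gaps are bounded above. So $s_i=s_{i+1}$ for some $i$, and therefore $2x\in B$. ∎

We can now prove the classification.

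**Theorem 14.** *The quotients of rational universes are exactly the $\mathcal Q_\gamma$, where $\gamma$ is a halving sequence in $\mathbb Q$. Distinct such sequences give non-isomorphic quotients.*

*Proof.* Each $\mathcal Q_\gamma$ occurs by Proposition 11. Conversely, let $\mathcal U$ be a rational universe, with quotient $\mathcal Q(A,\Gamma)$ as in Theorem 7. By Lemma 13 and induction, a game of birthday $b$ has its value in $2^{-b}\mathbb Z$. So $A\subseteq\mathbb Z[1/2]$.

Suppose we have found a halving sequence $(\gamma_1,\dots,\gamma_{k-1})$ with $A_{k-1}\subseteq A$ and $\Gamma\cap A_{k-1}=\Gamma_{k-1}$. For $k=1$, the empty sequence will do. If $A=A_{k-1}$, we stop.

Otherwise, take $G\in\mathcal U$ of minimal birthday with $f(G)\notin A_{k-1}$. By Lemma 13, $f(G)$ has denominator exactly $2^k$, so it generates $2^{-k}\mathbb Z$ modulo $\mathbb Z$. Hence $F_{k-1}+jf(G)\in\mathbb Z$ for some $j\geqslant1$. As $F_{k-1}$ is a gap, (b) shows that $G$ has a Right move of size $s\succeq F_{k-1}$. The options of $G$ have values in $A_{k-1}$, so $s$ has denominator $2^k$. Put
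$$\gamma_k=s-F_{k-1}\in\Gamma.$$
Then $\gamma_k\notin A_{k-1}$, and $2\gamma_k$ is a non-zero element of $\Gamma\cap A_{k-1}=\Gamma_{k-1}$. We have thus extended the halving sequence, and $\Gamma_k\subseteq\Gamma$.

Let $y\in\Gamma$ have denominator $2^k$, so that $y-\gamma_k\in A_{k-1}$. If $y-\gamma_k$ were a gap, Lemma 9 would give $y\preceq F_{k-1}+\gamma_k=s$. Then $s\in\Gamma$, contradicting (a). So $y\in\gamma_k+\Gamma_{k-1}$, and $\Gamma\cap A_k=\Gamma_k$. Continuing in this way, we obtain a sequence $\gamma$ with $(A,\Gamma)=(A_\gamma,\Gamma_\gamma)$.

Finally, an isomorphism between two of these quotients is multiplication by a non-zero rational. It preserves the set of $\mathcal R$-classes, which in both quotients has least element $1$, so it is the identity. The cone determines the sequence, because $\gamma_k$ is its least element of denominator $2^k$. ∎

**Corollary 15.**

1. *A non-zero subgroup of $\mathbb Q$ is the monoid of a universe if and only if it is isomorphic to $\mathbb Z$ or $\mathbb Z[1/2]$. There are countably infinitely many quotients on the first group, and $2^{\aleph_0}$ on the second.*
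2. *For $m\geqslant1$, the structure $(\mathbb Z,\emptyset,\{z\leqslant-m\},\{z\geqslant m\})$ is the quotient of a universe if and only if $m$ is a power of two.*

*Proof.* Finite sequences give cyclic groups, and infinite ones give $\mathbb Z[1/2]$. There are countably infinitely many choices for each term, which proves the first statement. In the second, Theorem 14 forces $\frac1m\mathbb Z=2^{-k}\mathbb Z$ for some $k$. Conversely, the sequence $(\frac12,\frac14,\dots,2^{-k})$ realises $m=2^k$. ∎

## 4 Sums of universes

The classification gives the sum theorem for all rational universes, and tells us when two different quotients can be combined. Renault's theorem is the case where both sequences below are empty.

**Theorem 16.** *Let $\mathcal U_1$ and $\mathcal U_2$ be rational universes with quotients $\mathcal Q_\gamma$ and $\mathcal Q_{\gamma'}$, where $\gamma$ and $\gamma'$ are halving sequences in $\mathbb Q$. If $\gamma$ is an initial segment of $\gamma'$, then $\mathcal U_1+\mathcal U_2$ has quotient $\mathcal Q_{\gamma'}$. If neither sequence is an initial segment of the other, then $\mathcal U_1+\mathcal U_2$ is not rational.*

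*In particular, if two rational universes have the same quotient, then so does their sum.*

*Proof.* Let $\gamma$ be an initial segment of $\gamma'$. By (1), the two witness functions agree on $\mathcal U_1\cap\mathcal U_2$. So they define a map $f$ from $S=\mathcal U_1\cup\mathcal U_2$ onto $A_{\gamma'}$. By Lemma 9, $\Gamma_{\gamma'}\cap A_\gamma=\Gamma_\gamma$. Conditions (a) and (c) each concern a single game, so they hold in $S$ by Lemma 12.

For (b), choose the game $G_i$ whose value has the largest denominator, say $2^l$ with $l\geqslant1$. Then $g\in2^{-l}\mathbb Z$, and $f(G_i)$ generates this group modulo $\mathbb Z$. So $g+j'f(G_i)\in\mathbb Z$ for some $j'\geqslant1$. We apply (b) to $j'$ copies of $G_i$, inside whichever of the two universes contains it. This gives the required move, and Lemma 10 proves the first statement.

Now suppose $\mathcal U_1+\mathcal U_2$ is rational, with cone $\Gamma$. By (1), its witness function extends those of $\mathcal U_1$ and $\mathcal U_2$. Comparing outcomes gives $\Gamma\cap A_\gamma=\Gamma_\gamma$ and $\Gamma\cap A_{\gamma'}=\Gamma_{\gamma'}$. Both sequences are therefore initial segments of the sequence of $\Gamma$, so one is an initial segment of the other. ∎

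Plambeck's counterexample in [10] has $\mathcal P$-positions, and its monoid is not a group. One might hope that the sum theorem holds for dead-ending universes without $\mathcal P$-positions, whose monoids are groups by [10, Section 2]. A single element of order two is enough to break it.

**Proposition 17.** *There are two dead-ending universes with the same quotient, with no $\mathcal P$-position and with monoid $\mathbb Z\times\mathbb Z/2\mathbb Z$, whose sum has monoid $\mathbb Z\times\mathbb Z/4\mathbb Z$.*

*Proof.* Let $A=\frac14\mathbb Z\times\mathbb Z/4\mathbb Z$, and identify $\mathbb Z$ with $\mathbb Z\times\{0\}$. Put
$$\alpha=(\tfrac12,0),\qquad\beta=(\tfrac12,2),\qquad\delta=(\tfrac14,0),\qquad\delta'=(\tfrac14,1).$$
We have $2\alpha=2\beta=1$, $2\delta=\alpha$ and $2\delta'=\beta$. Both $\gamma=(\alpha,\beta,\delta)$ and $\gamma'=(\alpha,\beta,\delta')$ are halving sequences, and $A_\gamma=\frac14\mathbb Z\times\{0,2\}\cong\mathbb Z\times\mathbb Z/2\mathbb Z$.

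The automorphism $\theta(r,e)=(r,4r-e)$ of $A$ fixes $1$, exchanges $\alpha$ with $\beta$, and exchanges $\delta$ with $\delta'$. So $\mathcal Q_\gamma\cong\mathcal Q_{\gamma'}$, and the universes $\mathcal U_\gamma$ and $\mathcal U_{\gamma'}$ of Proposition 11 have the same quotient.

To compute their sum, consider the cone
$$\Gamma=\{0,\delta,\delta'\}\cup\{(r,e)\in A:r\geqslant\tfrac12\}.$$
Its intersection with $A_\gamma$ is $\Gamma_\gamma$. As $\theta$ preserves $\Gamma$, its intersection with $A_{\gamma'}$ is $\Gamma_{\gamma'}$.

Let $S=S_\gamma\cup S_{\gamma'}$. The two constructions coincide up to level two. The map $f(G_x)=x$ is well defined on $S$ as in Proposition 11, because the elements
$$2t_1=(3,0),\qquad2t_2=(4,0),\qquad2t_3=(\tfrac92,0),\qquad2t'_3=(\tfrac92,2)$$
are distinct. Its image generates $A$. Conditions (a) and (c) hold, and so does (b) for families contained in $S_\gamma$ or in $S_{\gamma'}$.

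Any other family contains a game of level three from each set. It therefore offers Right moves of both sizes $F_3=(\frac14,2)$ and $F'_3=(\frac14,3)$. Besides these two elements, the gaps of $\Gamma$ are
$$(0,1)=F_3-\delta',\qquad(0,2)=F_3-\delta,\qquad(0,3)=F'_3-\delta,$$
and the elements $(r,e)$ with $r<0$, which are all $\preceq F_3$. So (b) holds. By Lemma 10, $\mathcal U_\gamma+\mathcal U_{\gamma'}$ has quotient $\mathcal Q(A,\Gamma)$, and $A\cong\mathbb Z\times\mathbb Z/4\mathbb Z$. ∎

In this example, the isomorphism $\theta$ exchanges the classes of $G_\alpha$ and $G_\beta$, two games common to both universes. Renault observed a similar mismatch in Plambeck's example, and (1) excludes it for rational universes. We do not know whether the sum theorem holds for every quotient whose monoid is $\mathbb Z^2$.
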